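\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\crk}{\mathrm{crk}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Rank-Optimal Lower Bounds for Fictitious Play in Symmetric Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fictitious play (FP) can be slower than Karlin's conjectured rate $O(t^{-1/2})$ without adversarial tie-breaking. Wang found a symmetric zero-sum game with rate $\Theta(t^{-1/3})$, and Abernethy, Lazarsfeld and Wibisono obtained $\Theta(t^{-1/k})$ for every $k\ge2$.

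This paper determines how slow such examples can be, given their rank. Every symmetric zero-sum game is a transitive game plus a cyclic part of some even rank $2d$. For every $d\ge1$, we construct a game with a cyclic part of rank $2d$ in which FP with lexicographic tie-breaking has duality gap $\Theta(t^{-1/(d+1)})$. We also show that in any fixed game of this rank, no tie-breaking rule shared by the two players gives a slower rate. All ties after the first step can be removed if one prescribed opening action, which is played only once, is not counted in the rank. The games are optimal in rank, but have many actions.
\end{abstract}

\section{Introduction}
In a zero-sum game with payoff matrix $A\in\R^{n\times m}$, the row player chooses a mixed strategy $x$ to maximize $x^\top Ay$ and the column player chooses $y$ to minimize it. \emph{Fictitious play} (FP) \citep{brown} approaches an equilibrium by letting each player repeatedly best respond to the history of the other. Starting from $x_0=0$ and $y_0=0$, the action counts evolve as
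\begin{equation}
\label{eq:fp}
\begin{aligned}
x_t&=x_{t-1}+e_{i_t}, &\qquad i_t&\in\argmax_i\,(Ay_{t-1})[i],\\
y_t&=y_{t-1}+e_{j_t}, & j_t&\in\argmin_j\,(A^\top x_{t-1})[j].
\end{aligned}
\end{equation}
The duality gap of $(x_t/t,y_t/t)$ is $O(t^{-1/(m+n-2)})$ \citep{robinson,shapiro}, and \citet{karlin} conjectured that it is $O(t^{-1/2})$. \citet{dp} disproved this using adversarial tie-breaking. \citet{wang} removed the adversary: his $10\times10$ game has gap $\Theta(t^{-1/3})$ and no ties after the opening move. \citet{alw26} extended this to $\Theta(t^{-1/k})$ for every $k\ge2$, using $(k+1)^2-5$ actions.

The last two constructions are \emph{symmetric}: $A=-A^\top$, and the two players always choose the same action. Any skew-symmetric matrix can be written as
\begin{equation}
\label{eq:decomp}
A_{ij}=b_i-b_j+\sum_{l=1}^{d}\bigl(p_{il}q_{jl}-q_{il}p_{jl}\bigr).
\end{equation}
The term $b_i-b_j$ is a transitive game, and each of the $d$ summands is a planar game of the rock-paper-scissors kind. We call the least possible value of $2d$ the \emph{cyclic rank} of $A$. A slow example nests several cycles inside one another, so it is natural to ask how much slowdown $d$ planar games can produce.
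\begin{quote}
\emph{What is the worst-case rate of FP in symmetric games of cyclic rank $2d$, and does it take an adversarial tie-breaking rule to attain it?}
\end{quote}

The rate is $t^{-1/(d+1)}$, and no adversary is needed. Our main result is the lower bound. For a skew-symmetric matrix $M$ and a vector $u$, write
\[
M_{aug}(u)=\begin{pmatrix}0&-u^\top\\ u&M\end{pmatrix}.
\]

\begin{theorem}
\label{thm:lower}
For every $d\ge1$ there are a rational skew-symmetric matrix $M$ of rank $2d$ and rational vectors $u,u'$ with the following properties.
\begin{enumerate}
\item[(a)] $M_{aug}(u)$ has cyclic rank $2d$, and FP on it with lexicographic tie-breaking has duality gap $\Theta(t^{-1/(d+1)})$.
\item[(b)] If both players open with the first action of $M_{aug}(u')$, then this action is never played again, every later best response is unique, and the duality gap is $\Theta(t^{-1/(d+1)})$.
\end{enumerate}
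\end{theorem}

In (b) the cyclic rank of the whole matrix may be $2d+2$, but the actions played after the first step form a game of rank $2d$. The next theorem shows that the exponent is optimal in both parts.

\begin{theorem}
\label{thm:upper}
Consider FP in a symmetric game, with ties broken arbitrarily but identically for the two players. If the game has cyclic rank at most $2d$, the duality gap is $O(t^{-1/(d+1)})$. The same holds if only the submatrix of actions played infinitely often has cyclic rank at most $2d$.
\end{theorem}

The constants depend on the game, and in the last sentence also on the run. In particular, for symmetric play, Karlin's rate holds in all games of cyclic rank $2$ and fails in some game of each larger cyclic rank. The nine recurring actions of Wang's example form a game of rank $8$.\footnote{In the notation of \citet{wang}, the $9\times9$ matrix is similar to the direct sum of the matrices $A_{\rm rps}+sB$ with $s\in\{0,\pm i\sqrt3\}$. The determinant $s\,\one^\top B\one+s^3\det B$ is nonzero for $s=\pm i\sqrt3$, since $\one^\top B\one=-1/2$ and $|\det B|<0.01$.} Rank $4$ already suffices for his rate. Rank $8$ allows $t^{-1/5}$, and symmetric play in a game with ten actions is never slower than that.

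\subsection{Related work}

\paragraph{Lower bounds} From \citet{wang} we take the idea of cycling through copies of a smaller game, each of which replays a polynomially parametrized piece of its own trajectory. The opening action and the small bonuses that remove ties are also his. \citet{alw26} made the replay recursive, with reset actions that take turns at a constant score under a priority order, and we use this outline too. Their step from $t^{-1/k}$ to $t^{-1/(k+1)}$ adds $2k+3$ actions, which bounds the rank by a quadratic function of $k$. Our step adds $2$ to the rank and reaches $t^{-1/k}$ at the least possible rank $2k-2$. In exchange, our number of actions grows at least exponentially in $k$, so we do not improve their dependence on the number of actions.

\paragraph{Upper bounds} Karlin's rate holds for diagonal matrices with lexicographic tie-breaking \citep{alw21} and for symmetric play in weighted rock-paper-scissors games \citep{lpsw}. \citet{alw26} ask which structural properties guarantee it, and our theorems answer this for the cyclic rank. The proof of Theorem~\ref{thm:upper} refines the induction on subgames of \citet{robinson}.

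\paragraph{Geometry of symmetric games} The decomposition \eqref{eq:decomp} underlies the multidimensional Elo ratings of \citet{balduzzi18}, and its summands are the disc games of \citet{balduzzi19}. For the view of continuous-time FP as a piecewise linear Hamiltonian flow, which guides our construction, see \citet{ovs}.

\section{Preliminaries}
\subsection{Notations}
The duality gap is $\gap(x,y)=\max\{Ay\}-\min\{A^\top x\}$, where $\max\{w\}$ and $\min\{w\}$ are the largest and smallest entries of $w$. Lexicographic tie-breaking selects the best response with the smallest index. The principal submatrix of $A$ on a set $S$ is $A_S$. For a nonzero polynomial $f$, its leading coefficient is $\lc(f)$, and $\hat f=f/\lc(f)$.

\subsection{Symmetric games}
Let $A=-A^\top$ and let both players break ties in the same way. Then $x_t=y_t$, and the \emph{scores} $U_t=Ax_t$ satisfy
\begin{equation}
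\label{eq:sym}
U_t=U_{t-1}+Ae_{i_t},\qquad i_t\in\argmax_i U_{t-1}[i].
\end{equation}
We call $H_t=\max\{U_t\}$ the \emph{height}, so that $\gap(x_t/t,x_t/t)=2H_t/t$. We also use \eqref{eq:sym} with arbitrary initial scores $U_0$. Playing an action does not change its own score, which gives the following observation \citep[Fact~1]{wang}.
\begin{fact}
\label{fact:monotone}
The height never decreases.
\end{fact}

The cyclic rank $\crk(A)$ equals the rank of the alternating form $(v,w)\mapsto v^\top Aw$ on $\one^\perp$. Indeed, \eqref{eq:decomp} bounds this rank by $2d$. Conversely, with $b_i=A_{i1}$ we have $A_{ij}-b_i+b_j=(e_i-e_1)^\top A(e_j-e_1)$, and the normal form of an alternating form gives \eqref{eq:decomp}.

\subsection{Actions as points}
On $\R^2$ let $\omega((p,q),(p',q'))=pq'-qp'$, and on $\R^{2d}=(\R^2)^d$ let $\omega$ be the sum of these forms. A finite set $S\subset\R^{2d}$ defines the symmetric game $(\omega(P,P'))_{P,P'\in S}$, of rank at most $2d$. The score of the action $P$ at a state $z\in\R^{2d}$ is $\omega(P,z)$.

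It will help to vary the step size. For a positive integer $L$, an \emph{$L$-run} consists of a finite set $S$ of rational points, a strict priority order on $S$, and rational states $z(t)$, defined for $t\in\frac1L\Z$ from some time $t_0$ on, such that
\[
z(t+1/L)=z(t)+P/L,\qquad P=\text{the highest-priority maximizer of }\omega(\cdot,z(t))\text{ on }S.
\]
After multiplying time and states by $L$, the scores of an $L$-run follow \eqref{eq:sym}.

A subspace of $\R^{2d}$ is \emph{Lagrangian} if it has dimension $d$ and $\omega$ vanishes on it. A \emph{positive transvection} is a map $z\mapsto z+c\,\omega(v,z)v$ with $c>0$. The following linear algebra is proved in the appendix.
\begin{fact}
\label{fact:symp}
The following statements hold over the rationals.
\begin{enumerate}
\item[(a)] If $\Lambda$ is Lagrangian and $P\notin\Lambda$, then $\Lambda$ has a Lagrangian complement that contains $P$.
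\item[(b)] Given ordered bases of two Lagrangian subspaces, some product of positive transvections maps the first basis to the second.
\end{enumerate}
\end{fact}

By a \emph{polygon} we mean a convex polygon $K\subset\R^2$ with the origin in its interior and rational vertices $Y_0,Y_1,\dots,Y_N=Y_0$, listed clockwise. Edge $l$ joins $Y_{l-1}$ to $Y_l$, and corner $l$ is $Y_l$. There is a unique vector $Q_l$ with $\omega(Q_l,\cdot)=1$ on edge $l$, and $\omega(Q_l,\cdot)<1$ on the rest of $K$. Taking indices modulo $N$, we define positive numbers $a_l$ and $r_l$ by
\begin{equation}
\label{eq:ar}
Y_l-Y_{l-1}=a_lQ_l,\qquad r_l=\omega(Q_{l+1},Q_l).
\end{equation}
Thus the action $Q_l$ traverses edge $l$ in time $a_l$, and meanwhile $Q_{l+1}$ gains on it at rate $r_l$.

\section{A Game of Rank Two}
\label{sec:base}
Our starting point is a variant of rock-paper-scissors whose timetable does not depend on the step size. Let $L\ge8$ and $\eta=4/L$. The pentagon $K$ with vertices $(0,\eta),(1,-\eta),(1,-2),(-1,-2),(-1,-\eta)$ has
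\[
Q_1=(L/4,-2),\quad Q_2=(0,-1),\quad Q_3=(-1/2,0),\quad Q_4=(0,1),\quad Q_5=(L/4,2),
\]
and $(a_1,\dots,a_5)=(\eta,2-\eta,4,2-\eta,\eta)$, with sum $8$. Let the priority increase from $Q_1$ to $Q_5$.

Suppose that for an integer $\kappa\ge1$, the state at time $4\kappa(\kappa-1)+1/L$ is $\kappa Y_0+Q_1/L$. It then follows the boundary of $\kappa K$. It lands exactly on corners $1,\dots,4$, where the tie goes to the next action, and it reaches $\kappa Y_0$ at time $4\kappa(\kappa+1)$. There the tie goes to $Q_5$, and one more step leads to
\[
\kappa Y_0+Q_5/L=(\kappa+1)Y_0+Q_1/L.
\]
The pattern therefore repeats with $\kappa+1$. Starting from $\kappa=1$, we obtain an $L$-run in which, for all $\kappa\ge1$ and all $s\in\frac1L\Z$ with $|s|\le\kappa/2$,
\begin{equation}
\label{eq:base}
z(4\kappa^2-3\kappa+s)=\kappa(1,-1)+sQ_2,\qquad z(4\kappa^2+3\kappa+s)=\kappa(-1,-1)+sQ_4.
\end{equation}

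The induction will use only this kind of information. A \emph{template of order $d$} consists of the following rational data, for both signs $\pm$:
\begin{itemize}
\item curves $z^\pm(\kappa)=\sum_{i=1}^d\kappa^iz_i^\pm$, where $z_1^\pm,\dots,z_d^\pm$ is a basis of a Lagrangian subspace $\Lambda^\pm\subset\R^{2d}$;
\item vectors $P^\pm$ such that $\omega(P^-,z^-(\kappa))=\omega(P^+,z^+(\kappa))=:h(\kappa)$, where $\deg h=d$ and $\lc(h)>0$;
\item polynomials $T^\pm$ of degree $d+1$ with positive leading coefficients.
\end{itemize}
An $L$-run \emph{realizes} the template if $P^-$ and $P^+$ are among its actions, $P^+$ has higher priority than $P^-$, and there is $\varepsilon>0$ such that for all large integers $\kappa$ we have $T^\pm(\kappa)\in\frac1L\Z$ and
\begin{equation}
\label{eq:check}
z(T^\pm(\kappa)+s)=z^\pm(\kappa)+sP^\pm\qquad\text{for all }s\in\tfrac1L\Z\text{ with }|s|\le\varepsilon\kappa^d.
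\end{equation}
We call the times $T^\pm(\kappa)$ the \emph{checkpoints} of index $\kappa$. Within time $\varepsilon\kappa^d/2$ of a checkpoint of large index, the selected action is $P^\pm$ and the height is $h(\kappa)$. The template is \emph{admissible} if there is a positive integer $L_0$ such that for every positive multiple $L$ of $L_0$, some $L$-run realizes it. The action set may depend on $L$. Equation \eqref{eq:base} proves the following.

\begin{fact}
\label{fact:base}
There is an admissible template of order $1$.
\end{fact}

\section{A Hard Instance of Every Rank}
A template of order $d$ has height $\Theta(\kappa^d)$ at time $\Theta(\kappa^{d+1})$, which is the growth needed for Theorem~\ref{thm:lower}. In this section we fix an admissible template of order $d$ and build one of order $d+1$. The new state is a pair $(z,y)$ of an \emph{inner} state $z\in\R^{2d}$ and an \emph{outer} state $y\in\R^2$.

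Sec.~\ref{sec:derive} derives and solves the equations that the construction must satisfy. Sec.~\ref{sec:instance} defines the actions and the intended trajectory. Sec.~\ref{sec:proof} proves that FP follows it.

\subsection{Deriving the instance}
\label{sec:derive}
In its $k$-th \emph{cycle}, the outer state will travel once around a polygon of size $\Theta(k^{d+1})$. Along the way, the inner state replays $\Theta(k)$ checkpoints of the old run, which raises the height by $\Theta(k^d)$. With only one new plane available, there are two difficulties.

First, the inner state has to be rewound before the next cycle. We will do this by one transvection at each of several corners of the polygon. Second, the outer state has to end the replay at the right moment. This is an identity between polynomials of degree $d+1$, whereas an edge offers only three parameters. We therefore split the replay into $J$ \emph{phases}, run at different speeds on different edges, and make their timing errors cancel.

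Phase $j\in\{1,\dots,J\}$ of cycle $k$ will replay the old run from index $\kappa_{j-1}(k)$ to index $\kappa_j(k)$, where
\begin{equation}
\label{eq:kappa}
\kappa_j(k)=\lambda_j(k+\gamma_j),\qquad \lambda_j,\gamma_j\in\Z,\quad 0<\lambda_0<\dots<\lambda_J,\quad\gamma_0=-1,\quad\gamma_J=0.
\end{equation}
All these checkpoints have sign $+$, except that the last has sign $-$. Their heights, and the lengths of the phases at the original speed, are the following polynomials in $k$:
\[
h_j=h(\kappa_j),\qquad F_j=T^+(\kappa_j)-T^+(\kappa_{j-1})\quad(j<J),\qquad F_J=T^-(\kappa_J)-T^+(\kappa_{J-1}).
\]
Define polynomials $E$ and $\sigma$ by
\begin{equation}
\label{eq:E}
E(0)=0,\qquad E(k)-E(k-1)=h_J(k)-h_0(k),\qquad\sigma=E-h_J.
\end{equation}
Both have degree $d+1$ and a positive leading coefficient, and $\sigma(k)+h_0(k)=E(k-1)$. The height at the end of cycle $k$ will be $E(k)$.

Put $\nu=2J-1$, and consider a polygon with $N>\nu$ edges. Phase $j$ takes place on edge $2j-1$. While the outer state is on edge $l$, its score $\omega(Q_l,y)$ should equal
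\[
g_{2j-1}=\sigma\quad(1\le j\le J),\qquad g_{2j}=\sigma+h_j\quad(0\le j<J),\qquad g_l=E\quad(\nu<l\le N).
\]
Note that $g_0(k+1)=g_N(k)$, and put $g_{N+1}(k)=g_1(k+1)$. For $0\le l\le N$, the lines $\omega(Q_l,y)=g_l$ and $\omega(Q_{l+1},y)=g_{l+1}$ meet at
\[
W_l=g_lY_l+\frac{g_{l+1}-g_l}{r_l}\,Q_l=g_{l+1}Y_l+\frac{g_{l+1}-g_l}{r_l}\,Q_{l+1}.
\]
Hence $W_N(k)=W_0(k+1)$, and
\begin{equation}
\label{eq:tau}
W_l-W_{l-1}=\tau_lQ_l,\qquad\tau_l=a_lg_l+\frac{g_{l-1}-g_l}{r_{l-1}}+\frac{g_{l+1}-g_l}{r_l}.
\end{equation}
Since $g_l=E+O(k^d)$, we have $W_l=EY_l+O(k^d)$ and $\tau_l=a_lE+O(k^d)$.

We stretch the time of phase $j$ by a factor $\theta_j$, and let the phase end at time $s_j(k)$ after its final checkpoint. By \eqref{eq:check}, an error $s_j$ of either sign is harmless if $\deg s_j<d$. The next phase inherits this error. The length of phase $j$ must equal $\tau_{2j-1}$, which gives the timing equation
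\begin{equation}
\label{eq:key}
\theta_jF_j+s_j-s_{j-1}=a_{2j-1}\sigma+\frac{h_{j-1}}{r_{2j-2}}+\frac{h_j}{r_{2j-1}}\qquad(1\le j\le J).
\end{equation}
For the rewinding we need $s_0=s_J=0$. The numbers $a_l,r_l$ must also come from a polygon. The next lemma, proved in the appendix, gives a sufficient condition.

\begin{lemma}
\label{lem:polygon}
Let $a_1,\dots,a_\nu,r_0,\dots,r_\nu$ be positive rationals with
\begin{equation}
\label{eq:small}
(a_1+\dots+a_\nu)(r_1+\dots+r_{\nu-1})<1.
\end{equation}
For every $N\ge\nu+4$, some polygon with $N$ edges has these values in \eqref{eq:ar}.
\end{lemma}

\begin{lemma}
\label{lem:timing}
There are $J\ge2$, indices $\kappa_j$ as in \eqref{eq:kappa}, positive rationals $\theta_1,\dots,\theta_J$, $a_1,\dots,a_\nu$, $r_0,\dots,r_\nu$, and rational polynomials $s_0,\dots,s_J$ of degree less than $d$ with $s_0=s_J=0$, such that \eqref{eq:key} and \eqref{eq:small} hold.
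\end{lemma}
\begin{proof}
Let $\mathcal P$ be the space of real polynomials in $k$ of degree less than $d$, and let
\[
B(k)=(d+1)\sum_{i=1}^{k-1}i^d=k^{d+1}-\tfrac{d+1}2k^d+\cdots.
\]
For integers $\alpha,\alpha'$ the polynomial
\[
\psi_{\alpha,\alpha'}(k)=(k+\alpha)^{d+1}-B(k)-(d+1)\bigl(\alpha+\tfrac12\bigr)(k+\alpha')^d
\]
lies in $\mathcal P$. We claim that those with $\alpha,\alpha'\ge0$ \emph{positively span} $\mathcal P$, meaning that their nonnegative combinations fill $\mathcal P$. Otherwise some nonzero linear functional $\varphi$ on $\mathcal P$ is nonnegative on all of them. Extend it by $\varphi(k^d)=\varphi(k^{d+1})=0$. Then $G(\alpha)=\varphi((k+\alpha)^{d+1})$ is a polynomial of degree at least $2$ with $G'(0)=0$, and
\[
G(\alpha)-\varphi(B)-\bigl(\alpha+\tfrac12\bigr)G'(\alpha')\ge0\qquad\text{for all integers }\alpha,\alpha'\ge0.
\]
Taking $\alpha=0$ and $\alpha'\to\infty$ gives $\lc(G)<0$. Taking $\alpha'=0$ and $\alpha\to\infty$ gives $\lc(G)>0$. This contradiction proves the claim.

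Finitely many pairs $(\alpha,\alpha')$ suffice. Choose a sequence of integers $\gamma_0=-1$, $\gamma_1,\dots,\gamma_{J-1}\ge0$, $\gamma_J=0$ in which each of these pairs occurs as $(\gamma_j,\gamma_{j-1})$. Positive spanning by a finite family survives small perturbations. So for some rational $\beta\in(0,1)$ close to $1$, the polynomials
\[
m_j^\infty=\beta\,\psi_{\gamma_j,\gamma_{j-1}}+(1-\beta)\,\psi_{\gamma_j,\gamma_j}\qquad(1\le j\le J)
\]
positively span $\mathcal P$. Writing $-\sum_jm_j^\infty$ as a nonnegative combination gives $\sum_jw_j^\infty m_j^\infty=0$ with all $w_j^\infty>0$. This linear system is rational, so the $w_j^\infty$ can be taken rational.

Now set $\lambda_j=\lambda^{j+1}$ and let the integer $\lambda$ tend to infinity. Coefficient by coefficient,
\[
\hat h_j\to(k+\gamma_j)^d,\qquad\hat F_j\to(k+\gamma_j)^{d+1},\qquad\hat\sigma\to B.
\]
Moreover, $\lc(F_j)>0$ for large $\lambda$, $\lc(h_j)=\Theta(\lambda_j^d)$, and $\lc(\sigma)=\Theta(\lambda_J^d)$. Let $C_j$ be the coefficient of $k^d$ in $\hat F_j-\hat\sigma$. Then $C_j\to(d+1)(\gamma_j+\frac12)>0$, and
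\[
m_j:=\hat F_j-\hat\sigma-C_j\bigl(\beta\hat h_{j-1}+(1-\beta)\hat h_j\bigr)
\]
lies in $\mathcal P$ and tends to $m_j^\infty$. Choose $d$ indices for which the $m_j^\infty$ form a basis of $\mathcal P$. Keep $w_j=w_j^\infty$ at the other indices, and solve $\sum_jw_jm_j=0$ for the chosen $d$ weights. For large $\lambda$ this gives positive rationals $w_j$, with $w_j\to w_j^\infty$. Set
\[
\theta_j=\frac{w_j}{\lc(F_j)},\qquad s_j=-\sum_{i=1}^jw_im_i,
\]
\[
a_{2j-1}=\frac{w_j}{\lc(\sigma)},\qquad r_{2j-2}=\frac{\lc(h_{j-1})}{w_jC_j\beta},\qquad r_{2j-1}=\frac{\lc(h_j)}{w_jC_j(1-\beta)},
\]
and $a_{2j}=a_1$ for $1\le j<J$. Both sides of \eqref{eq:key} equal $w_j(\hat F_j-m_j)$. Finally, every $a_l$ is $O(\lambda_J^{-d})$, and $r_1,\dots,r_{\nu-1}$ are $O(\lambda_{J-1}^d)$. The left side of \eqref{eq:small} is therefore $O(\lambda^{-d})$, and a large $\lambda$ completes the proof.
\end{proof}

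\subsection{The instance}
\label{sec:instance}
Fix the data of Lemma~\ref{lem:timing}. We first choose the objects that do not depend on the step size.

\paragraph{Changes of speed} Since $h\ne0$, we have $P^+\notin\Lambda^+$. By Fact~\ref{fact:symp}(a), $\Lambda^+$ has a rational Lagrangian complement $\Lambda'$ containing $P^+$. Let $D_j$ be the linear map that is the identity on $\Lambda^+$ and multiplies $\Lambda'$ by $\theta_j$. Then
\begin{equation}
\label{eq:D}
\omega(D_jP/\theta_j,D_jz)=\omega(P,z),\qquad D_jz^+(\kappa)=z^+(\kappa),\qquad D_jP^+/\theta_j=P^+.
\end{equation}

\paragraph{Rewinding} The last phase of cycle $k$ will end at $D_Jz^-(\lambda_Jk)$, and the next cycle must start at $z^+(\kappa_0(k+1))=z^+(\lambda_0k)$. Neither curve has a constant term, and the coefficients of each form a basis of a Lagrangian subspace. By Fact~\ref{fact:symp}(b), there are rational vectors $v_1,\dots,v_q$ and positive rationals $c_1,\dots,c_q$ such that the curves
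\begin{equation}
\label{eq:zeta}
\zeta_0(k)=D_Jz^-(\lambda_Jk),\qquad\zeta_i=\zeta_{i-1}+c_ip_iv_i,\qquad p_i=\omega(v_i,\zeta_{i-1})
\end{equation}
end with $\zeta_q(k)=z^+(\lambda_0k)$. Each $p_i$ is a polynomial of degree at most $d$. We drop the transvections with $p_i=0$ and replace $v_i$ by $-v_i$ where necessary, so that $p_i(k)>0$ for large $k$. Let $K$ be a polygon from Lemma~\ref{lem:polygon} with $N=\nu+q+4$ edges.

\paragraph{Step size} Choose a positive integer $L_0'$ such that each $\theta_jL_0'$ is a multiple of $L_0$, and such that $L_0'$ clears the denominators of the polynomials $\tau_l$, $a_lE/2$, $s_j$, $p_i/r_{\nu+i}$ and $c_ip_i$. Let $L$ be any positive multiple of $L_0'$. From here on, $k$ is a sufficiently large integer, and constants may depend on everything except $k$ and the time.

For each $j$, take a $(\theta_jL)$-run $z(\cdot)$ that realizes the old template. Replace each of its actions $P$ by $D_jP/\theta_j$, keep the priorities, and call the resulting set $S_j$. By \eqref{eq:D}, $z_j(t)=D_jz(t/\theta_j)$ is an $L$-run on $S_j$ with the same scores. Its checkpoints are at the times $\theta_jT^\pm(\kappa)$, and for some $\varepsilon'>0$,
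\begin{equation}
\label{eq:copy}
z_j(\theta_jT^+(\kappa)+s)=z^+(\kappa)+sP^+\qquad\text{for }|s|\le\varepsilon'\kappa^d.
\end{equation}
The right side does not depend on $j$. This is what allows one phase to continue where another stopped.

\paragraph{Actions} The new action set in $\R^{2d}\times\R^2$ has three kinds of elements.
\begin{itemize}
\item Edge $2j-1$, for $1\le j\le J$, carries \emph{copy $j$}, which consists of the actions $(P,Q_{2j-1})$ with $P\in S_j$.
\item Every other edge $l$ carries one \emph{idle action} $(0,Q_l)$.
\item Corner $l=\nu+i$, for $1\le i\le q$, carries the \emph{corner action}
\[
\bigl(\mu_iv_i,\ (1-\mu_i)Q_l+\mu_iQ_{l+1}\bigr),\qquad\mu_i=\frac{c_ir_l}{1+c_ir_l}.
\]
\end{itemize}
Priorities are given by real labels, where larger labels win and equal labels are ordered in any fixed way. The idle action on an edge $l<\nu$ has label $l$. The labels within copy $j$ respect the order of $S_j$, and $(P^+,Q_{2j-1})$ has label $2j-1$. In copy $J$ we also give the image of $P^-$ the label $-1$, which is possible because $P^-$ has lower priority than $P^+$. The idle actions on edges $\nu+1,\dots,N$ and the corner actions receive labels in $(-1,1)$, increasing in clockwise order.

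\paragraph{The intended trajectory} Cycle $k$ starts at time $\sum_{i=1}^{k-1}\sum_{l=1}^N\tau_l(i)$, in the state $(z^+(\kappa_0(k)),W_0(k))$. The outer state visits $W_1,\dots,W_N$, moving with velocity $Q_l$ for time $\tau_l$ on edge $l$. On idle edges the inner state rests. On edge $2j-1$ it follows $z_j$ over the time interval
\[
\bigl[\theta_jT^+(\kappa_{j-1})+s_{j-1},\ \theta_jT^\pm(\kappa_j)+s_j\bigr],
\]
where the sign is $-$ only for $j=J$. This interval has length $\tau_{2j-1}$ by \eqref{eq:tau} and \eqref{eq:key}. Since $s_j=o(k^d)$, \eqref{eq:copy} shows that phase $j<J$ ends at $z^+(\kappa_j)+s_jP^+$, which is where phase $j+1$ begins. Phase $J$ ends at $\zeta_0(k)$.

We modify this path near each corner $l=\nu+i$ with $1\le i\le q$. Measure time from the moment when the unmodified path is at $W_l$, and play the corner action during $[-p_i/r_l,\,c_ip_i)$. This interval has length $c_ip_i/\mu_i=O(k^d)$. So the inner state moves by $c_ip_iv_i$, from $\zeta_{i-1}$ to $\zeta_i$. The outer state moves by $(p_i/r_l)Q_l+c_ip_iQ_{l+1}$, exactly as it would have without the modification. The cycle therefore ends at $(\zeta_q(k),W_N(k))$, which is the initial state of cycle $k+1$. By the choice of $L_0'$, all changes of action occur at times in $\frac1L\Z$.

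\subsection{Lower bound proof}
\label{sec:proof}
Write $\mathcal H_j(z)=\max_{P\in S_j}\omega(P,z)$. Lemma~\ref{lem:slow} bounds how much of the growth of this inner height remains at any point of a phase. Lemma~\ref{lem:run} uses it to show that no phase is interrupted early.

\begin{lemma}
\label{lem:slow}
Throughout cycle $k$, the inner state is $O(k^d)$. If $z$ is the inner state in phase $j$ when time $t>0$ remains in that phase, then $0\le h_j(k)-\mathcal H_j(z)=O(t/k)$.
\end{lemma}
\begin{proof}
Consider the checkpoints of $z_j$ with the sign used at the end of phase $j$. Every time in the phase lies between two consecutive such checkpoints of index $\Theta(k)$, and these are $\Theta(k^d)$ apart. The state at these checkpoints is $O(k^d)$ and velocities are bounded, so the inner state is $O(k^d)$ in every phase. By \eqref{eq:zeta}, this persists during the rewinding.

The phase ends within $o(k^d)$ of the checkpoint of index $\kappa_j$. So for a small constant $c>0$ we have $\mathcal H_j(z)=h_j(k)$ whenever $t\le ck^d$. If $t>ck^d$, let $\kappa$ be the index of the latest checkpoint already reached by $z_j$. The spacing of the checkpoints gives $\kappa_j-\kappa=O(1+t/k^d)=O(t/k^d)$. By Fact~\ref{fact:monotone},
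\[
0\le h_j(k)-\mathcal H_j(z)\le h(\kappa_j)-h(\kappa)=O\bigl(k^{d-1}(\kappa_j-\kappa)\bigr)=O(t/k).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:run}
Started from a sufficiently late cycle, the intended trajectory is an $L$-run.
\end{lemma}
\begin{proof}
Fix a corner $l$, and consider the period from the middle of the traversal of edge $l$ to the middle of the traversal of edge $l+1$. These periods cover the trajectory. During this period, $y/E(k)$ is within $O(1/k)$ of the two half-edges of $K$ that meet at $Y_l$.

If an action is not carried by edge $l$, edge $l+1$ or corner $l$, its outer component $Q$ satisfies $\omega(Q,\cdot)\le1-c$ on these half-edges, for a constant $c>0$. By Lemma~\ref{lem:slow}, its score is at most $(1-c)E(k)+O(k^d)$. Some action on edge $l$ or $l+1$ has score at least $E(k)-O(k^d)$. As $\deg E=d+1$, only the actions on these two edges and this corner can be best responses.

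Measure the time $t$ from the moment when the unmodified outer path is at $W_l$. Each of the remaining actions increases $\omega(Q_{l+1}-Q_l,y)$ at rate $r_l$, so throughout the period
\begin{equation}
\label{eq:clock}
\omega(Q_{l+1}-Q_l,y(t))=g_{l+1}-g_l+r_lt.
\end{equation}
The actions of copy $j$ share their outer component, so the choice among them agrees with the choice in $S_j$. It remains to compare actions that do not belong to the same copy. There are four cases.

\emph{Start of phase $j$ ($l=2j-2$).} By \eqref{eq:clock}, the best score in copy $j$ minus the score of the idle action is
\[
\mathcal H_j(z(t))-h_{j-1}+r_lt.
\]
For $t\le0$ the inner state rests and this equals $r_lt$. For $t>0$ it is at least $r_lt$, by Fact~\ref{fact:monotone}. At $t=0$ the choice within the copy is $(P^+,Q_{2j-1})$, whose label $2j-1$ exceeds that of the idle action.

\emph{End of phase $j$ ($l=2j-1$).} The score of the idle action minus the best score in copy $j$ is
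\[
h_j-\mathcal H_j(z(t))+r_lt.
\]
For $t<0$ this is $O(|t|/k)-r_l|t|<0$, by Lemma~\ref{lem:slow}. For $t\ge0$ it equals $r_lt$. At $t=0$ the choice within the copy has label $2j-1$ if $j<J$, and label $-1$ if $j=J$. In both cases the idle action wins the tie.

\emph{A corner with a corner action ($l=\nu+i$).} The inner state moves only along $v_i$, so $\omega(v_i,z(t))=p_i$ throughout. After subtracting $\omega(Q_l,y(t))$, the first idle action, the corner action and the second idle action have scores
\[
0,\qquad\mu_i(p_i+r_lt),\qquad r_lt.
\]
They are the unique maximum for $t<-p_i/r_l$, for $-p_i/r_l<t<c_ip_i$, and for $t>c_ip_i$, respectively. Both ties go to the later action.

\emph{Any other corner.} The scores of the two idle actions differ by $r_lt$, and the tie goes to the later one.

In each case the selected action is the intended one.
\end{proof}

\begin{lemma}
\label{lem:induction}
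There is an admissible template of every order $d\ge1$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:base}, it suffices to extract a template of order $d+1$ from the construction. Let $l^-=N-1$ and $l^+=N$, and let $Y^\pm$ be the midpoint of edge $l^\pm$ of $K$. Define
\[
\tilde z^\pm(k)=\bigl(z^+(\lambda_0k),\,E(k)Y^\pm\bigr),\qquad\tilde P^\pm=(0,Q_{l^\pm}),
\]
\[
\tilde T^\pm(k)=\sum_{i=1}^{k-1}\sum_{l=1}^N\tau_l(i)+\sum_{1\le l<l^\pm}\tau_l(k)+\frac{a_{l^\pm}E(k)}2.
\]
None of these depends on $L$.

Since $E(0)=0$, the curves $\tilde z^\pm$ have no constant term. Their $d+1$ coefficients lie in the Lagrangian subspace $\Lambda^+\times\R Y^\pm$. The first $d$ have independent inner components and the last is $(0,\lc(E)Y^\pm)$, so they form a basis. Also $\omega(\tilde P^\pm,\tilde z^\pm)=E$, and the polynomials $\tilde T^\pm$ have degree $d+2$ and positive leading coefficients. So this is a template of order $d+1$.

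Both edges $l^\pm$ come after all corner actions, so the inner state rests at $z^+(\lambda_0k)$ on them. As $W_{l^\pm-1}=EY_{l^\pm-1}$, the run of Lemma~\ref{lem:run} is at $\tilde z^\pm(k)$ at time $\tilde T^\pm(k)\in\frac1L\Z$. It plays $\tilde P^\pm$ for time $\Omega(k^{d+1})$ before and after this moment. Finally, $\tilde P^+$ has higher priority than $\tilde P^-$. Hence the run realizes the template, for every positive multiple $L$ of $L_0'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an $L$-run on a set $S\subset\R^{2d}$ that realizes a template of order $d$, and put $Z_t=Lz(t_0+t/L)$ for $t=0,1,\dots$. List $S$ by decreasing priority and let $M=(\omega(P,P'))_{P,P'\in S}$. The scores $\omega(P,Z_t)$ follow \eqref{eq:sym} for $M$ with lexicographic tie-breaking. At time $L(T^+(\kappa)-t_0)=\Theta(\kappa^{d+1})$ their height is $Lh(\kappa)=\Theta(\kappa^d)$. By Fact~\ref{fact:monotone}, the height is $\Theta(t^{d/(d+1)})$ at all large times.

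Let $u[P]=\omega(P,Z_0)+C$, where the integer $C$ makes all entries positive. Lexicographic FP on $M_{aug}(u)$ opens with the first action, so $U_1=(0,u)$. Every action of $S$ lowers the score of the first action, while the height stays positive. So the first action is never played again, and $U_t[P]=\omega(P,Z_{t-1})+C$ for all $t\ge1$. The gap is $2H_t/t=\Theta(t^{-1/(d+1)})$.

The matrix $M_{aug}(u)$ has the form \eqref{eq:decomp}: assign the point $Z_0$ and the value $b=-C$ to the first action, and $b=0$ to the others. Thus $\crk(M_{aug}(u))\le2d$, and $\crk(M)\le\operatorname{rank}(M)\le2d$. Theorem~\ref{thm:upper} forces equality in all three inequalities. This proves (a).

For (b), observe that all scores in this run lie in $\frac1R\Z$ for some positive integer $R$. Let $\pi(P)\in\{1,\dots,|S|\}$ increase strictly with the priority, and set $u'[P]=u[P]+\delta\pi(P)$ for a rational $0<\delta<1/(R|S|)$. These bonuses preserve every strict comparison within $S$, and turn every tie into a strict win for the action of higher priority. The first action stays below the height as before. So the same actions are played, no tie occurs after the first step, and the height changes by less than $1$.
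\end{proof}

\section{A Matching Upper Bound}
Theorem~\ref{thm:upper} follows from the next lemma. For its last sentence, apply the lemma to the submatrix, starting after the final play of the other actions.

\begin{lemma}
\label{lem:upper}
Let $A=-A^\top$ with $\crk(A)\le2d$. For any initial scores, any tie-breaking in \eqref{eq:sym}, and all $T\ge1$,
\[
H_T-H_0=O\bigl(T^{d/(d+1)}\bigr),
\]
where the constant depends only on $A$.
\end{lemma}
\begin{proof}
We use induction on the number of actions, for all $d$ at once, and may assume $\crk(A)=2d$. The increase of the height over a time interval is called its \emph{gain}.

If $d=0$, which includes the case of one action, then $A_{ij}=b_i-b_j$. When action $i$ is followed by $i'$, the gain of the step that played $i$ is at most $A_{i'i}=b_{i'}-b_i$. Summing gives $H_T-H_0\le\max_ib_i-\min_ib_i$.

Now let $d\ge1$. The induction hypothesis has the following consequence.
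\begin{itemize}
\item[$(*)$] If an interval of length $\tau\ge1$ uses only a proper subset $S$ of the actions, and $\crk(A_S)\le2d'$, then its gain is $O(\tau^{d'/(d'+1)})$.
\end{itemize}
Indeed, the scores on $S$ follow \eqref{eq:sym} for $A_S$. Their maximum is the height, except possibly after the last step, which gains $O(1)$.

Divide $[0,T]$ into $O(T/\ell)$ \emph{windows} of length $\ell=\lceil T^{d/(d+1)}\rceil$, the last one possibly shorter. An \emph{$S$-window} is one in which the set of actions played is exactly $S$. By $(*)$, the windows with $\crk(A_S)\le2d-2$ gain
\[
O\bigl((T/\ell)\,\ell^{(d-1)/d}\bigr)=O(\ell)
\]
in total. It remains to fix $S$ with $\crk(A_S)=2d$ and to show that the $S$-windows also gain $O(\ell)$ in total.

Let $\delta_t=H_t\one-U_t\ge0$. Its entries change by $O(1)$ per step, and an entry is zero when the corresponding action is selected. So $\delta_t[j]=O(\ell)$ for all $j\in S$ and all times $t$ in an $S$-window, endpoints included.

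The form $v^\top Aw$ has the same rank on $\one^\perp\cap\R^S$ as on $\one^\perp$. Hence $\one^\perp$ is the sum of $\one^\perp\cap\R^S$ and the radical of the form on $\one^\perp$. For each $i\notin S$ we can therefore fix a vector $v_i\in e_i+\R^S$ in this radical. Then $v_i^\top\one=0$, and $v_i^\top Ae_j$ does not depend on $j$. It follows that $f_i(t)=v_i^\top\delta_t=-v_i^\top U_t$ is an affine function of $t$, with slope determined by $A$, and
\begin{equation}
\label{eq:deficit}
\delta_t[i]=f_i(t)+O(\ell)\qquad\text{at all times $t$ in $S$-windows.}
\end{equation}

\emph{Case 1: every $f_i$ is constant.} This includes the case where $S$ contains all actions. Let $s$ be the start of the first $S$-window and $t$ the end of the last one, and let $w$ count the actions played in between. All entries of $\delta_t-\delta_s$ are $O(\ell)$. Since $w^\top(U_t-U_s)=w^\top Aw=0$,
\[
(t-s)(H_t-H_s)=w^\top(\delta_t-\delta_s)=O(\ell(t-s)).
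\]
By Fact~\ref{fact:monotone}, the $S$-windows gain at most $H_t-H_s=O(\ell)$.

\emph{Case 2: some $f_i$ is not constant.} Let $t^*$ be its real root. By \eqref{eq:deficit}, $\delta_s[i]\ge|f_i(s)|-O(\ell)$ at the start $s$ of an $S$-window. So there are constants $c\in(0,1)$ and $C\ge2/c$ such that, whenever $|s-t^*|\ge C\ell$, action $i$ is not played in $[s,s+c|s-t^*|]$. Only $O(1)$ windows start closer to $t^*$, and they gain $O(\ell)$.

Group the other $S$-windows by the power of two $D\ge1$ with $D\le|s-t^*|<2D$. Split each group into $O(1)$ parts, within each of which the starting times differ by at most $cD/2$. A part whose first window starts at $s$ ends by time $s+cD/2+\ell\le s+c|s-t^*|$. It therefore lies in an interval of length $O(\min(D,T))$ in which $i$ is not played. By $(*)$, it gains $O(\min(D,T)^{d/(d+1)})$. The terms with $D\le T$ form a geometric series. At most two values $D>T$ occur, because $|s-t^*|$ ranges over an interval of length at most $T$. The total is $O(T^{d/(d+1)})=O(\ell)$.
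\end{proof}

\appendix
\section{Omitted Proofs}
\subsection{Fact~\ref{fact:symp}}
We use two classical results about a nondegenerate alternating form over $\mathbb Q$ \citep[Chapter~III]{artin}. Every basis of a Lagrangian subspace extends to a symplectic basis. Every linear map preserving $\omega$ is a product of transvections $X_{v,c}:z\mapsto z+c\,\omega(v,z)v$ with $c\in\mathbb Q$.

For (a), $\omega(P,\cdot)$ does not vanish on $\Lambda$, since $P\notin\Lambda$. Choose a basis $v_1,\dots,v_d$ of $\Lambda$ with $\omega(P,v_1)=1$ and $\omega(P,v_i)=0$ for $i>1$. The $\omega$-orthogonal complement of $\mathrm{span}(P,v_1)$ is nondegenerate, and $v_2,\dots,v_d$ span a Lagrangian subspace of it. Take a Lagrangian complement there and add $P$.

For (b), extend both bases to symplectic bases. The linear map between these preserves $\omega$, so it is a product of transvections. It remains to express $X_{v,-c}=X_{v,c}^{-1}$ by positive transvections, for $c>0$ and $v\ne0$. Choose $w$ with $\omega(v,w)=1$, and let $X=X_{v,c}$ and $X'=X_{w,1/c}$. Both fix the $\omega$-orthogonal complement of $\mathrm{span}(v,w)$ pointwise. In the basis $(v,w)$,
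\[
XX'=\begin{pmatrix}1&c\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/c&1\end{pmatrix}
\]
has trace $1$ and determinant $1$, hence order $6$. Therefore $X^{-1}=X'(XX')^5$.

\subsection{Lemma~\ref{lem:polygon}}
Set $Y_0=(0,1)$, $Q_1=(1,0)$ and $Q_0=Q_1+r_0Y_0$. For $1\le l\le\nu$ define
\[
Y_l=Y_{l-1}+a_lQ_l,\qquad Q_{l+1}=Q_l-r_lY_l.
\]
By induction, $\omega(Q_l,Y_l)=\omega(Q_{l+1},Y_l)=1$ and $\omega(Q_{l+1},Q_l)=r_l$ for $0\le l\le\nu$.

The second coordinates of $Y_0,\dots,Y_\nu$ lie in $(0,1]$. Indeed, suppose this holds for $Y_0,\dots,Y_{l-1}$, where $l\le\nu$. Then the second coordinates of $Q_1,\dots,Q_l$ lie in $[-(r_1+\dots+r_{\nu-1}),0]$, and \eqref{eq:small} gives the claim for $Y_l$. So for a small rational $\varepsilon>0$, the points $Y_{-1}=Y_0-\varepsilon Q_0$ and $Y_{\nu+1}=Y_\nu+\varepsilon Q_{\nu+1}$ also lie in the open upper half-plane.

Since $\omega(Y_{l-1},Y_l)<0$ for $0\le l\le\nu+1$, the points $Y_{-1},\dots,Y_{\nu+1}$ appear in strictly clockwise order as seen from the origin, within an angle less than $\pi$. The closed path $0,Y_{-1},\dots,Y_{\nu+1},0$ is therefore simple, and it turns strictly right at $0$, $Y_{-1}$ and $Y_{\nu+1}$. It also turns strictly right at $Y_0,\dots,Y_\nu$, because $\omega(Q_l,Q_{l+1})=-r_l<0$. So it bounds a convex region with $\nu+4$ vertices.

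Move the vertex $0$ to $-\varepsilon'Y_0$ for a small rational $\varepsilon'>0$. All turns remain strict, and the origin now lies inside a diagonal, hence in the interior. Any number of further edges can be added by making small rational cuts near the moved vertex. These changes do not affect edges $0,\dots,\nu+1$, which carry the prescribed values.

\end{document}
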